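# Conservative Learning of Indexed Families and the Turing Degrees below K

Claude

*Autonomous unpublished manuscript*

### A Short Proof of Meyer's Theorem

## Abstract

Meyer proved that for every set $A\le_T K$ there is an indexed family with two properties. It is properly conservatively identifiable from text with probability $1/2$, and a deterministic machine with oracle $B$ can identify it in this way if and only if $A\le_T B$. We give a short proof of this theorem. The family is defined by a closed formula, the learners compute greatest common divisors, and the only result we quote is the Limit Lemma.

A variant of the construction gives more. For every $A\le_T K$, a single family is properly conservatively identifiable with oracle $A$, and without an oracle with every probability $p<1$. Every deterministic conservative learner for this family computes $A$, even if it may choose any class preserving hypothesis space.

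# 1 Introduction, Preliminaries and Results

## 1.1 Introduction

### 1.1.1 Motivation

In Gold's model [3], a learner reads an enumeration of a language and must settle on a correct description of it. Positive examples never refute a guess that is too large. This is most serious for the *conservative* learners of Angluin [1], which give up a guess only when the data contradict it. Such a learner must know that a guess is safe before making it. One may ask how much noncomputable information this knowledge requires.

### 1.1.2 Probabilistic Inference and Oracle Complexity

Learning with a coin was studied by Pitt [8], and learning with an oracle by Fortnow et al. [2] and Stephan [10], among others. Meyer [4, 5, 6] compared the two resources for indexed families. A main result of her dissertation [6, Theorem 3.2.2] is that every nonrecursive degree below the halting problem $K$ is exactly the oracle-complexity of some proper conservative learning problem that can be solved with probability $1/2$.

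Her proof pads a recursive approximation of $A$, counts its changes and records their positions. It then builds two sequences of languages for each argument in stages, with case distinctions on the parity of the count and with marker strings that protect the languages of earlier stages. We know of no other proof.

We keep her general plan: approximate $A$, let a coin choose between two strategies, and recover $A$ from a guess that must be safe. The stage construction, the counting and the markers are replaced by one observation. The set of times at which the approximation disagrees with its value at time $s$ is finite if that value is correct, and cofinite otherwise. Hence it contains all positive multiples of some number exactly when the value is incorrect.

Some ingredients are borrowed. Learning the sets $u\mathbb N$ by greatest common divisors is a standard example; see Stephan and Ventsov [11] for the learning of ideals in general. Searching for a stage at which an approximation is certified to be correct recalls an argument of Miller and Martin [7]. Section 2.2 spreads the risk of a bad guess over several copies, as in [6, Theorem 3.2.8]. It also waits for a guess that goes beyond the data, a device used in [6, Theorem 2.2.1] and attributed there to Lange and Zeugmann.

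## 1.2 Preliminaries

### 1.2.1 Standard definitions

Let $\mathbb N=\{0,1,\dots\}$ and $\mathbb N^+=\mathbb N\setminus\{0\}$. We identify the tuple $(n_1,\dots,n_r)$ with the string $a^{n_1}ba^{n_2}b\cdots ba^{n_r}$, so that languages are sets of tuples. We put $\gcd\{0\}=0$.

**Limit Lemma** (Shoenfield [9]). *If $A\le_T K$, then there is a recursive function $f:\mathbb N^2\to\{0,1\}$ with $\lim_s f(k,s)=\chi_A(k)$ for all $k$.*

### 1.2.2 Definitions and basic results from Inductive Inference

The learning model is that of [6]. An *indexed family* is a sequence $\mathcal L=(L_i)_{i\in\mathbb N}$ of nonempty languages with uniformly decidable membership. A *text* for $L$ is an infinite sequence $\tau$ with range $L$, and $\tau_x$ is its initial segment of length $x+1$. For an inductive inference machine (IIM) $M$, we write $M(\tau_x)$ for its current hypothesis, which is $\bot$ until the first one is made.

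Hypotheses are indices in a *hypothesis space* $\mathcal G=(G_i)_{i\in\mathbb N}$, which is a sequence of languages with uniformly decidable membership. The space is *class preserving* if it has the same members as $\mathcal L$. Learning is *proper* if $\mathcal G=\mathcal L$.

**Definition 1.2.1.** $M$ is *conservative* on $\tau$ if it abandons a hypothesis $h$ only after reading a string outside $G_h$. It *succeeds* on a text $\tau$ for $L$ if it is conservative on $\tau$ and converges to an index $h$ with $G_h=L$. It *conservatively identifies* $\mathcal L$ if it succeeds on every text for every member of $\mathcal L$.

An oracle inductive inference machine (OIM) must halt on all inputs for all oracles. We write $\mathcal L\in ECOV[B]$ if some OIM with oracle $B$ properly conservatively identifies $\mathcal L$. We write $\mathcal L\in COV[B]$ if one does so with respect to some class preserving space.

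A probabilistic machine (PIM) is an IIM with a fair coin having finitely many sides. We write $\mathcal L\in ECOV_{prob}(p)$ if some PIM, using $\mathcal L$ as its hypothesis space, succeeds with probability at least $p$ on every text for every member of $\mathcal L$.

The following familiar observation goes back to [1].

**Lemma 1.2.2.** *If $M(\tau_x)=h$ for a text $\tau$ for $L$, and $L\subsetneq G_h$, then $M$ does not succeed on $\tau$.*

PROOF. No string of $\tau$ lies outside $G_h$. So $M$ either keeps the wrong hypothesis $h$ forever or is not conservative. ⋄

## 1.3 Results

Theorem 2.1.1 is Meyer's theorem at full strength. Corollary 2.1.2 shows that, for nonrecursive $A$, the probability $1/2$ is optimal for our family, as is noted in [6] for hers.

Theorem 2.2.1 is not needed for these results. It treats class preserving hypothesis spaces and all probabilities $p<1$ at once, for every $A\le_T K$. In [6], the class preserving lower bound is proved for recursively enumerable $A$ (Theorem 3.1.6), and proper learning with a fixed probability close to $1$ is treated in a sketch (Theorem 3.2.8).

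# 2 Oracle Complexity

## 2.1 Characterization of oracles below K

**Theorem 2.1.1** (Meyer). *Let $A\le_T K$. There is an indexed family $\mathcal L_A\in ECOV_{prob}(1/2)$ such that, for every oracle $B$,*
$$\mathcal L_A\in ECOV[B]\iff A\le_T B.$$

PROOF. Take $f$ from the Limit Lemma. Call a pair $(k,s)$ *true* if $f(k,s)=\chi_A(k)$, and *false* otherwise. Set
$$D_{k,s}=\{0\}\cup\{n\mid f(k,s+n)\ne f(k,s)\}.$$
Since $f(k,\cdot)$ converges to $\chi_A(k)$, we have:

1. $D_{k,s}$ is finite if $(k,s)$ is true, and cofinite if $(k,s)$ is false.
2. For each $k$, $D_{k,s}=\{0\}$ for all sufficiently large $s$.

Fix a recursive bijection $\langle\ ,\ ,\ \rangle:\mathbb N\times\mathbb N\times\mathbb N^+\to\mathbb N$, and define the indexed family $\mathcal L_A$ by
$$L_{\langle k,s,u\rangle}=\begin{cases}\{(k,s,n)\mid n\in D_{k,s}\}, & u=1,\\ \{(k,s,n)\mid n\in u\mathbb N\}, & u\ge2.\end{cases}$$
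The languages with a given pair $(k,s)$ form a *block*. The first string of a text reveals the block, so within a block we speak simply of $D_{k,s}$ and $u\mathbb N$.

We use two strategies. On input $\tau_x$ from block $(k,s)$, let $X$ be the set of last components read so far, and let $g=\gcd X$. Inputs that do not come from a single block occur in no text, and produce no new hypothesis.

> **IIM $M_0$:** If $g\neq0$, output $\langle k,s,g\rangle$. Otherwise output nothing.
>
> **IIM $M_1$:** If $X\subseteq D_{k,s}$, output $\langle k,s,1\rangle$. Otherwise act as $M_0$.

**Claim 1.** *$M_0$ succeeds on all texts for languages in false blocks, and $M_1$ succeeds on all texts for languages in true blocks.*

*Proof (of the claim).* A value $g\ge2$ changes only when a number outside $g\mathbb N$ is read, and the value $g=1$ never changes. Thus $M_0$ is conservative. The machine $M_1$ keeps $\langle k,s,1\rangle$ until a number outside $D_{k,s}$ is read. This number is nonzero, and from then on $M_1$ agrees with $M_0$. Thus $M_1$ is conservative too.

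On a text for $u\mathbb N$, the value $g$ converges to $u$. If the block is false, then $D_{k,s}$ contains two consecutive numbers, so on a text for $D_{k,s}$ the value $g$ converges to $1$. Hence $M_0$ succeeds in false blocks.

If the block is true, then $D_{k,s}$ is finite. On a text for $u\mathbb N$, the machine $M_1$ therefore eventually agrees with $M_0$. On a text for $D_{k,s}$, it always outputs $\langle k,s,1\rangle$. Hence $M_1$ succeeds in true blocks. ⋄

By Claim 1, the PIM that flips one fair coin $c\in\{0,1\}$ and runs $M_c$ shows $\mathcal L_A\in ECOV_{prob}(1/2)$.

If $A\le_T B$, an OIM can use $B$ to decide whether the block is true, and then run the appropriate strategy. To halt for all oracles, on input $\tau_x$ it runs the reduction of $A$ to $B$ on argument $k$ for only $x$ steps, and outputs nothing if there is no answer yet. With oracle $B$ this merely suppresses finitely many initial outputs. Hence $\mathcal L_A\in ECOV[B]$.

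**Claim 2.** *If $M[B]$ properly conservatively identifies $\mathcal L_A$, then $A\le_T B$.*

*Proof (of the claim).* Given $k$, search for $s\in\mathbb N$ and a nonempty finite sequence $\sigma=(k,s,0),\dots,(k,s,0)$ with
$$M[B](\sigma)=\langle k,s,1\rangle,$$
and output $f(k,s)$.

The search terminates. By (2), for large $s$ the constant sequence with entry $(k,s,0)$ is a text for $L_{\langle k,s,1\rangle}$, and this language has no other index.

The output is correct. Otherwise $(k,s)$ is false, and (1) gives a $u\ge2$ with $u\mathbb N\subsetneq D_{k,s}$. Extend $\sigma$ to a text for $L_{\langle k,s,u\rangle}$. By Lemma 1.2.2, $M[B]$ fails on this text, a contradiction. ⋄

This completes the proof of the theorem. ⋄

The procedure in Claim 2 is uniform in the learner: it turns any oracle learner for $\mathcal L_A$ into a decision procedure for $A$ with the same oracle. It also applies to probabilistic learners.

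**Corollary 2.1.2.** *Let $A\le_T K$. If a PIM with oracle $B$ properly conservatively identifies $\mathcal L_A$ with a probability $p>1/2$, then $A\le_T B$. In particular, if $A$ is not recursive, then $\mathcal L_A\notin ECOV_{prob}(p)$ for all $p>1/2$.*

PROOF. In Claim 2, search instead for $s$ and $\sigma$ such that the hypothesis on $\sigma$ is $\langle k,s,1\rangle$ with probability greater than $1/2$. This condition is recursively enumerable in $B$. For large $s$, runs of total probability at least $p$ converge to this index on the constant text. So the condition holds for all sufficiently long $\sigma$, and the search terminates.

If the pair $(k,s)$ found were false, Lemma 1.2.2 would apply to each run with hypothesis $\langle k,s,1\rangle$ on $\sigma$. The machine would then fail with probability greater than $1/2$ on the text constructed in Claim 2, a contradiction. ⋄

## 2.2 Class preserving learning with probability close to 1

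Two additions strengthen the theorem. Disjoint copies of the numbers make a random guess unlikely to be too large. An increasing chain of further strings lets the reduction recognize a safe guess without knowing the meaning of its index.

**Theorem 2.2.1.** *Let $A\le_T K$. There is an indexed family $\mathcal L_A^*$ such that*

(a) *$\mathcal L_A^*\in ECOV_{prob}(p)$ for every $p<1$;*

(b) *if $A\le_T B$, then $\mathcal L_A^*\in ECOV[B]$;*

(c) *if $\mathcal L_A^*\in COV[B]$, then $A\le_T B$.*

PROOF. Keep $f$ and the terms true and false. For a pair $(k,s)$, which we suppress in the notation, set
$$E=\{n\mid f(k,s+\lfloor n/2\rfloor)\ne f(k,s)\}\subseteq\mathbb N^+.$$
This set is finite if $(k,s)$ is true and cofinite if $(k,s)$ is false. For fixed $k$ and large $s$ it is empty. If it is nonempty, it contains two consecutive numbers.

Write $t_m=(k,s,m)$ and $T=\{t_m\mid m\in\mathbb N\}$. Call $(k,s,j,n)$ a *point of copy $j$* with *value* $n$. Block $(k,s)$ consists of the languages
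$$H_j=T\cup\{(k,s,j,n)\mid n\in E\},$$
$$F_{j,m,u}=\{t_0,\dots,t_m\}\cup\{(k,s,j,n)\mid n\in u\mathbb N^+\},$$
for $j,m\in\mathbb N$ and $u\ge2$. An effective enumeration of these names, over all blocks, gives the indexed family $\mathcal L_A^*$. We use the names as indices.

> **IIM $S$:** Output nothing until a point has been read. After that, let $j$ be the copy of the points read and $g$ the gcd of their values. Let $m$ be the largest number such that $t_m$ has been read, or $0$ if there is none. Output $F_{j,m,g}$ if $g\ge2$, and $H_j$ if $g=1$.
>
> **IIM $S_i$** ($i\in\mathbb N$)**:** Output $H_i$ as long as it contains the data. Otherwise act as $S$.

The machine $S$ abandons $F_{j,m,g}$ only after reading a string outside it, and never abandons $H_j$. It converges correctly on texts for $F_{j,m,u}$, and on texts for $H_j$ if $E\neq\emptyset$. Thus $S$ succeeds on every language of $\mathcal L_A^*$ that contains a point.

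The machine $S_i$ succeeds on every language $L$ of the block unless $L\subsetneq H_i$. This is clear if $L=H_i$. If $L\not\subseteq H_i$, then the text eventually shows a string outside $H_i$. This string is a point, and $S$ takes over.

The sets $H_j$ of a block are either all equal or pairwise incomparable. So $L\subsetneq H_i$ forces $L=F_{i,m,u}$ with $u\mathbb N^+\subseteq E$. Consequently each language defeats at most one $S_i$, and a language in a true block defeats none.

(a) Choose $N$ with $1-1/N\ge p$. Draw $i<N$ uniformly at random and run $S_i$.

(b) Use $B$ as in Theorem 2.1.1 to run $S_0$ in true blocks and $S$ in false blocks. In a false block, every language contains a point.

(c) Let $M[B]$ conservatively identify $\mathcal L_A^*$ with respect to a class preserving space $\mathcal G$. Given $k$, search for $s$ and $m$ such that, in block $(k,s)$,
$$h=M[B](t_0,\dots,t_m)\ne\bot\quad\text{and}\quad t_{m+1}\in G_h,$$
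and output $f(k,s)$. The search terminates, because for large $s$ the sequence $t_0,t_1,\dots$ is a text for $H_0=T$.

Since $\mathcal G$ is class preserving, $G_h$ is a language of block $(k,s)$. Suppose that $(k,s)$ is false. If $G_h=F_{j,m',u}$, then $m'>m$, so $F_{j,m,u}\subsetneq G_h$. If $G_h=H_j$, then $F_{j,m,u}\subsetneq G_h$ for large $u$, as $E$ is cofinite. In both cases, extend $t_0,\dots,t_m$ to a text for $F_{j,m,u}$. By Lemma 1.2.2, $M[B]$ fails on it, a contradiction. Hence the output is $\chi_A(k)$. ⋄

# Summary and Conclusions

Meyer's theorem follows from a dichotomy between finite and cofinite sets. The sets $u\mathbb N$ turn this dichotomy into the question whether one particular guess is safe. An oracle for $A$ answers the question, a coin answers it half of the time, and any deterministic proper conservative learner answers it often enough to compute $A$.

Conjecture 3.2.5 of [6] proposes a class preserving lower bound for the particular family constructed there. Theorem 2.2.1 shows that a family with this property exists for every $A\le_T K$, but does not decide the conjecture for that particular family. We make no claim about class comprising hypothesis spaces.
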